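\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zf}{Z_{\mathrm f}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Stage-Dependent Quadratic Costs Make NMPC a Universal Approximator for Controllable, Invertible, Non-Affine Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reinforcement Learning (RL) can tune a Nonlinear Model Predictive Control (NMPC) scheme to be optimal for a system that its model does not describe. The existing guarantees allow the cost to be an arbitrary function, whereas the costs tuned in practice are often quadratic. We show that the prediction horizon can supply the missing expressiveness. We consider an analytic model that is invertible in the state and has a controllable linearization at a steady state. Some linear feedback must steer a given compact set of state-input pairs to that steady state, strictly within the constraints. The cost is a positive-definite quadratic in the states, inputs and input increments, with stage-dependent weights and references. If the model is not affine, this scheme approximates every continuous action-value function on the given set. It therefore yields a near-optimal policy for every discounted Markov decision process with such an action-value function. For a compact family of targets, the weights can be fixed in advance. With $d$ states and inputs in total, accuracy $\eps$ is reached with a horizon $O(\eps^{-d/r})$ for targets with $r$ bounded derivatives, and $O(\log^d(1/\eps))$ for analytic targets. When the set has an interior point, the first order is optimal among continuous tuning rules, and universality fails for affine models with convex constraints. The results concern representation: the weights we construct are ill-conditioned, and we do not analyze the convergence of learning.
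\end{abstract}

\section{Introduction}

Reinforcement Learning (RL) improves a control policy from observed transitions and costs. On continuous spaces it needs a parametrized family of functions in which to search. Neural networks are the usual choice, and their use is backed by universal approximation theorems with known rates \cite{Leshno,Mhaskar}.

Nonlinear Model Predictive Control (NMPC) offers another family, in which a model and constraints appear explicitly. Gros and Zanon \cite{GZ} proved that an NMPC scheme with a wrong model can reproduce the optimal policy $\pi_\star$ and the value functions $V_\star,Q_\star$ of a Markov Decision Process (MDP), provided that its cost is modified. Their result has been extended to other optimality criteria \cite{Kordabad} and complemented by conditions on the model \cite{Anand}. It underlies much of the work surveyed in \cite{Reiter}, and is often summarized by calling NMPC a universal function approximator \cite{RTI}.

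That universality resides entirely in the cost. The modified stage cost is built from $Q_\star$ and $V_\star$, so it is as hard to represent as the functions one set out to approximate, and the horizon plays no role. Gros and Zanon note that a practical parametrization will rarely contain this cost. They leave the choice of parametrization open, recommend keeping it (quasi-)convex, and tune quadratic costs in their examples. One response has been to place a neural network inside the cost \cite{Seel}. Results on inverse optimization likewise encode the target in a general convex function or in a tailored list of constraints \cite{Baes,Hempel}, while controller matching with quadratic costs addresses linear feedback laws \cite{Matching}. None of these results says whether NMPC with a fixed nonlinear model, fixed constraints and a quadratic cost is a universal approximator.

In this paper, we answer that question for tracking costs that involve the input increments and may vary along the horizon. We assume that the model is analytic, invertible in the state, linearly controllable at a steady state, and steerable to it by linear feedback from the compact set of interest. We prove the following.
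\begin{itemize}
\item If the model is not affine, the scheme approximates every continuous action-value function. The form of the nonlinearity is irrelevant. For convex constraints and a set with an interior point, non-affinity is also necessary.
\item For a compact family of targets, the weights can be chosen beforehand. Only the references and an offset then depend on the real system, and the references depend on $Q_\star$ affinely.
\item For targets of smoothness $r$ in $d$ variables, a horizon of order $\eps^{-d/r}$ suffices. On a set with an interior point, no continuous tuning rule does better. For analytic targets, a horizon of order $\log^d(1/\eps)$ suffices.
\end{itemize}

Changing a reference amounts to adding a linear term to the cost. Such terms are the first-order modifiers of Real-Time Optimization \cite{Marchetti}, where they correct the optimality conditions at one operating point. Our results show that a sequence of them, placed along the horizon, can correct the action-value function on a whole compact set.

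The horizon thus plays the role of depth in a neural network, and the closest mathematical results come from that field. Deep narrow networks are universal for essentially any non-affine activation \cite{Kidger}. Compositions of flows have similar properties when a nonlinear vector field can be combined with affine maps of the whole state \cite{Cheng,Duan}. For such flows, the number of compositions needed is left open in \cite{Cai,Flows}. In NMPC, affine maps of the state are not available: only the inputs can be chosen, they are bounded, and the nonlinear model acts at every step. We borrow from \cite{Kidger} the idea of operating in a small neighborhood of one point. From \cite{Leshno,Mhaskar} we borrow the use of finite differences and ridge functions to produce polynomials. The lower bound follows the argument of \cite{DHM}. The new ingredient is a construction that extracts all monomials from the predictions of an arbitrary non-affine model satisfying our assumptions, in a number of steps proportional to the number of monomials.

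Section \ref{sec:main} states the approximation theorem and reduces it to a property of the model predictions. Section \ref{sec:basis} proves that property. Section \ref{sec:horizon} determines the required horizon. Section \ref{sec:RL} relates the results to RL and to Economic NMPC, and Section \ref{sec:case} treats a scalar example.

\section{Near-Optimal Policy Based on a Quadratic Cost}\label{sec:main}

The real system is an MDP with states $s\in\R^n$ and inputs $a\in\R^m$, where $n,m\ge1$. Its admissible pairs $(s,a)$ form a compact set $K\subset\R^d$, with $d=n+m$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_K$ for the supremum norm on $K$.

The controller uses a deterministic model $f$, which need not be related to the real transitions. For $N\ge1$ and $z_k=(x_k,u_k)$, consider the tracking scheme
\begin{subequations}\label{eq:mpc}
\begin{align}
Q_\theta(s,a)=\min_{x,u}\ \ & c+\sum_{k=0}^{N}(y_k-\bar y_k)^\top W_k(y_k-\bar y_k)\label{eq:cost}\\
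\mathrm{s.t.}\ \ & z_0=(s,a),\quad z_N\in\Zf,\\
& x_k=f(z_{k-1}),\quad z_k\in Z,\quad 1\le k\le N,
\end{align}
\end{subequations}
where $y_0=z_0$ and $y_k=(x_k,u_k,u_k-u_{k-1})$ for $k\ge1$. The parameter $\theta$ collects the weights $W_k\succ0$, the references $\bar y_k$ and the offset $c$. A discount factor can be absorbed in the weights. We denote by $V_\theta(s)$ and $\pi_\theta(s)$ the minimum and a minimizer of $Q_\theta(s,\cdot)$ over the admissible inputs. All minima are global.

\begin{Assumption}\label{ass}
The sets $K,\Zf\subset Z\subset\R^d$ are compact, and the following hold.
\begin{itemize}
\item[(a)] The model $f$ is real analytic on a connected open set $O\supset Z$. The map
\begin{align}
G(x,u)=(f(x,u),u)
\end{align}
is injective on $O$, and $\partial f/\partial x$ is invertible on $O$.
\item[(b)] We have $f(0,0)=0$ and $0\in\inter\Zf$. The linearization $(A,B)$ of $f$ at the origin is controllable.
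\item[(c)] For some matrix $J_0$, the trajectories of $z_{k+1}=(f(z_k),J_0f(z_k))$ with $z_0\in K$ lie in $\inter Z$ for $k\ge1$, and converge to $0$ uniformly in $z_0$.
\end{itemize}
\end{Assumption}

Condition (a) holds for the exact discretization of an analytic differential equation with piecewise constant inputs, on a connected open set where that discretization is defined. Condition (c) holds with $J_0=0$ if the model is globally asymptotically stable for $u=0$ and the state bounds are wide enough. No condition involves the real transitions or the optimal policy.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold.
\begin{itemize}
\item[(i)] Suppose that $f$ is not affine. Let $\mathcal F$ be a compact subset of $C(K)$ and let $\eps>0$. Then there are a horizon $N$, weights $W_k\succ0$, and continuous maps $Q\mapsto c$ and $Q\mapsto\bar y_k$, the latter affine, such that
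\begin{align}
\|Q_\theta-Q\|_K\le\eps\qquad\forall\,Q\in\mathcal F.\label{eq:uap}
\end{align}
\item[(ii)] Suppose that $K$ has an interior point. If $f$ is affine and $Z,\Zf$ are convex, some $Q\in C(K)$ is not a uniform limit of functions $Q_\theta$, whatever their horizons. The same holds for every $f$ if the input increments are removed from $y_k$.
\end{itemize}
\end{theorem}

The proof uses the weights to impose a feedback law on the predictions, and the references to form linear combinations of these predictions.

\subsection{Imposing a Feedback Law Through the Cost}

A \emph{shear} is a map
\begin{align}
S(x,u)=(x,\,Jx+Mu+v),\qquad \det M\neq0.
\end{align}
We call $J,M$ its \emph{gains}. The shears form a group. A \emph{step} is a map $S\circ G$. It advances the model by one sample and then applies the law $u_k=Jx_k+Mu_{k-1}+v$. By Assumption \ref{ass}(a), each step is a diffeomorphism from $O$ onto its image.

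A \emph{word} of length $N$ is a sequence of $N$ steps. Its \emph{predictions} are the maps
\begin{align}
\Phi_0=\mathrm{id},\qquad \Phi_k=S_k\circ G\circ\Phi_{k-1}.
\end{align}
We use the same symbol for a word and for its last prediction, so that concatenation is written as composition. A word is \emph{admissible} if $\Phi_k(K)\subset\inter Z$ for $1\le k\le N$ and $\Phi_N(K)\subset\inter\Zf$.

The next lemma relies on the classical device of penalizing the deviation from a feedback law \cite{Chisci,GZ}.

\begin{Lemma}\label{lem:pin}
Fix an admissible word and $\Theta,\eps>0$. There are weights $W_k\succ0$, references depending affinely on $p=(p_0,\dots,p_N)$, $p_k\in\R^d$, and an offset depending continuously on $p$, such that
\begin{align}
\Big\|Q_\theta-\sum_{k=0}^N p_k^\top\Phi_k\Big\|_K\le\eps\qquad\text{if }|p|\le\Theta.
\end{align}
For these $p$ and for $(s,a)\in K$, problem \eqref{eq:mpc} has a unique minimizer, which satisfies $z_k\in\inter Z$ for $k\ge1$ and $z_N\in\inter\Zf$.
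\end{Lemma}

\begin{IEEEproof}
For $k\ge1$, let $e_k=u_k-J_kx_k-M_ku_{k-1}-v_k$, which is an affine function of $y_k$. For $\beta\ge1$, consider the cost
\begin{align}
\beta|e|^2+F,\qquad F=\sum_{k=0}^N\big(p_k^\top z_k+\beta^{-1}|y_k|^2\big).
\end{align}
Its $k$th stage is a strictly convex quadratic in $y_k$, whose Hessian does not depend on $p$. Completing the squares gives the form \eqref{eq:cost}, with the stated dependence on $p$.

A trajectory is determined by $z_0$ and $e$, and $e=0$ gives $z_k=\Phi_k(z_0)$. By admissibility and compactness, there is $\rho>0$ such that all $z_0\in K$ and $|e|\le\rho$ give trajectories in the interior of the constraint sets. On this ball, the first two derivatives of $F$ with respect to $e$ are bounded uniformly in $z_0$, $\beta$ and $|p|\le\Theta$.

Since $Z$ is compact, $F$ is also uniformly bounded on all feasible trajectories. Comparison with $e=0$ shows that every minimizer has $|e|^2=O(1/\beta)$. For large $\beta$, the minimizers therefore lie in the ball, on which the cost is strongly convex. This gives uniqueness. The minimum differs from $F|_{e=0}$ by $O(1/\beta)$, and
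\begin{align*}
F|_{e=0}=\sum_kp_k^\top\Phi_k(z_0)+O(1/\beta).
\end{align*}
It remains to take $\beta$ large enough.
\end{IEEEproof}

\subsection{Approximation of the Action-Value Function}

The following result is the core of the paper. It is proved in Section \ref{sec:basis}. For a multi-index $\alpha$, we write $\psi^\alpha=\psi_1^{\alpha_1}\cdots\psi_d^{\alpha_d}$ and $|\alpha|=\alpha_1+\dots+\alpha_d$.

\begin{Proposition}\label{prop}
Let Assumption \ref{ass} hold and let $f$ be non-affine. There are a constant $C$ and an analytic diffeomorphism $\psi$, from an open neighborhood of $K$ onto an open subset of $\R^d$, with the following property. For every integer $D\ge2$ and every $\eps\in(0,1)$, there is an admissible word of length
\begin{align}
N\le C\big(D^d+\log(1/\eps)\big)\label{eq:length}
\end{align}
such that each monomial $\psi^\alpha$, $1\le|\alpha|\le D$, satisfies
\begin{align}
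\Big\|\psi^\alpha-\sum_{k=0}^N(p^\alpha_k)^\top\Phi_k\Big\|_K\le\eps
\end{align}
for some vectors $p_k^\alpha\in\R^d$.
\end{Proposition}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
(i) We may assume $\eps<1$. The family $\mathcal F$ is bounded and equicontinuous. Hence a fine enough partition of unity $\chi_i$ on $K$, with sample points $z^i$, gives $\|Q-\sum_iQ(z^i)\chi_i\|_K\le\eps/6$ on $\mathcal F$. Since $\psi$ is injective, the Stone--Weierstrass theorem lets us approximate each $\chi_i$ by a polynomial in $\psi$. We obtain a degree $D\ge2$ and continuous linear functionals $\vartheta_\alpha$ such that
\begin{align}
\Big\|Q-\sum_{|\alpha|\le D}\vartheta_\alpha(Q)\psi^\alpha\Big\|_K\le\eps/3\qquad\forall\,Q\in\mathcal F.\label{eq:poly}
\end{align}
Let $\Gamma\ge1$ bound $\sum_\alpha|\vartheta_\alpha(Q)|$ on $\mathcal F$. Apply Proposition \ref{prop} with accuracy $\eps/(3\Gamma)$, and set $p_k=\sum_{\alpha\ne0}\vartheta_\alpha(Q)p_k^\alpha$. These vectors are linear in $Q$ and bounded on $\mathcal F$. Apply Lemma \ref{lem:pin} with accuracy $\eps/3$, and add $\vartheta_0(Q)$ to the offset. This gives \eqref{eq:uap}.

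(ii) If $f$ is affine and the constraints are convex, every $Q_\theta$ is convex on any ball contained in $K$. Hence $-|z|^2$ is not a uniform limit of such functions.

Without input increments, $Q_\theta(z)$ is the sum of a quadratic in $z$ and a function of $f(z)$. Near an interior point of $K$, a level set of $f$ is a manifold of dimension $m$. Choose more than $\binom{d+2}{2}$ points of $K$ on this level set. On these points, each finite $Q_\theta$ agrees with a quadratic polynomial. The vectors of its values thus lie in a fixed proper subspace, and cannot approximate arbitrary data.
\end{IEEEproof}

\begin{Corollary}\label{cor:mdp}
Let Assumption \ref{ass} hold and let $f$ be non-affine. Consider any MDP with admissible pairs $K$, whose state remains in the projection of $K$. Suppose that its stage cost is bounded, that its discount factor is $\gamma<1$, and that $Q_\star$ is continuous. For every $\eps>0$ there are $N$ and $\theta$ such that $\|Q_\theta-Q_\star\|_K\le\eps$ and, at every state,
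\begin{align}
|V_\theta-V_\star|\le\eps,\qquad 0\le V^{\pi_\theta}-V_\star\le\frac{2\eps}{1-\gamma}.
\end{align}
Here $V^{\pi_\theta}$ is the cost of $\pi_\theta$ on the real system.
\end{Corollary}

\begin{IEEEproof}
Apply Theorem \ref{thm:main} to $\mathcal F=\{Q_\star\}$. The function $Q_\theta$ is lower semicontinuous on the compact set $K$, so $\pi_\theta$ can be chosen measurable. Minimizing over $a$ gives the first bound, and also $Q_\star(s,\pi_\theta(s))\le V_\star(s)+2\eps$. Iterating this inequality along the real closed loop gives the second bound.
\end{IEEEproof}

Several points about Theorem \ref{thm:main} deserve comment.
\begin{itemize}
\item Every continuous policy $\pi$ with graph in $K$ can be approximated uniformly. Indeed, the target $Q=|a-\pi(s)|^2$ gives $|\pi_\theta-\pi|\le\sqrt{2\eps}$.
\item The optimal policy need not stabilize the model. The predictions do not follow $\pi_\star$ after the first input, unlike those in \cite[Theorem 1]{GZ}.
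\item The constraints are never modified, and they are inactive after the first stage. The expressiveness comes from the nonlinearity of the model alone.
\item The weights produced by the proof are very ill-conditioned, and the references are large. We do not propose them as a practical tuning, and we do not claim that $V_\theta$ is a Lyapunov function.
\end{itemize}

\section{Model Predictions as a Function Basis}\label{sec:basis}

We now prove Proposition \ref{prop}, under its hypotheses. In this section, $C$ denotes constants that depend only on $f,K,Z,\Zf$ and may change from line to line.

A \emph{loop} is a word that maps $0$ to $0$ and whose predictions all map $0$ into $\inter\Zf$. A concatenation of loops is a loop. The \emph{linear part} of a loop is its Jacobian at $0$. We will control first the linear part of a loop, and then its quadratic part.

\subsection{Linear Part of a Loop}

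Define
\begin{align}
\bar A=\frac{\partial G}{\partial z}(0)=\begin{bmatrix}A&B\\0&I\end{bmatrix},\qquad \bar B=\begin{bmatrix}0\\I\end{bmatrix}.
\end{align}
The pair $(\bar A,\bar B)$ is controllable by the Hautus test.

\begin{Lemma}\label{lem:linear}
Every invertible $R\in\R^{d\times d}$ is the linear part of a loop of length $2d$ with all $v_k=0$. Its gains can be bounded by $C\kappa^C$, where $\kappa=\max(\|R\|,\|R^{-1}\|)$.
\end{Lemma}

\begin{IEEEproof}
A step with $v=0$ fixes the origin and has linear part
\begin{align*}
\begin{bmatrix}A&B\\JA&JB+M\end{bmatrix}.
\end{align*}
Since $A$ is invertible, these are exactly the invertible matrices of the form $\bar A+\bar BF$, and the gains are affine in $F$. Heymann's lemma \cite{Heymann} provides $F_0$ and a vector $b$ such that the single-input pair $(\bar A+\bar BF_0,\bar Bb)$ is controllable. We work in its controller canonical coordinates, with basis $\mathrm e_1,\dots,\mathrm e_d$. One step then realizes any invertible companion matrix, i.e., any invertible matrix whose first $d-1$ rows are $\mathrm e_2^\top,\dots,\mathrm e_d^\top$.

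Call $R$ regular if its leading principal minors are nonzero. Let $R^{(j)}$ have the rows $\mathrm e_{j+1}^\top,\dots,\mathrm e_d^\top$, followed by the first $j$ rows of $R$. Up to sign, $\det R^{(j)}$ is the $j$th leading principal minor. If $R$ is regular, each $R^{(j)}(R^{(j-1)})^{-1}$ is therefore an invertible companion matrix. As $R^{(0)}=I$ and $R^{(d)}=R$, a regular matrix is realized in $d$ steps, with gains that depend continuously on it.

For any invertible $R$, a generic $R'$ makes both $R'$ and $R(R')^{-1}$ regular. This realizes $R$ in $2d$ steps. The same $R'$ works for all matrices near $R$, so the gains can be chosen locally bounded.

Let $\omega(\kappa)$ be the supremum, over $\|R\|,\|R^{-1}\|\le\kappa$, of the infimum of the norm of the gains that realize $R$ in $2d$ steps. It is finite by compactness, nondecreasing, and semialgebraic by the Tarski--Seidenberg theorem. A semialgebraic function of one variable grows at most polynomially \cite[Sec.~2.6]{BCR}, which gives the bound.
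\end{IEEEproof}

\subsection{Quadratic Part of a Loop}

The next lemma is the only place where non-affinity is used. It produces a loop that behaves to second order like $\tau\mapsto\tau+\tau^2$ along some line.

\begin{Lemma}\label{lem:quad}
There are a loop $g$, a homogeneous quadratic map $h$ and a vector $w\neq0$ such that
\begin{align}
g(z)=z+h(z)+O(|z|^3),\qquad h(w)=w.\label{eq:g}
\end{align}
\end{Lemma}

\begin{IEEEproof}
\emph{Step 1: some loop has linear part $I$ and a nonzero quadratic part.} Suppose not. Let $\mathcal G$ be the set of second-order Taylor expansions at $0$ of all loops. It is closed under composition truncated at order two. By Lemma \ref{lem:linear}, any loop can be followed by one with the inverse linear part. By our supposition, the result is the identity in $\mathcal G$. Hence $\mathcal G$ is a group, and taking linear parts is an isomorphism from $\mathcal G$ onto $\mathrm{GL}(d)$. In particular, the element $\iota$ with linear part $-I$ commutes with all of $\mathcal G$.

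Since $f$ is analytic and not affine, there are points $z_a$ arbitrarily close to $0$ at which the second derivative of $G$ is nonzero. Let $z_b=G(z_a)$. The system $z_k=G(z_{k-1})+\bar Bv_k$ consists of steps and has a controllable linearization. For $z_a$ small enough, the implicit function theorem therefore gives words $\Omega_+,\Omega_-$ with
\begin{align*}
\Omega_+(0)=z_a,\qquad \Omega_-(z_b)=0,
\end{align*}
along which these two trajectories stay in $\inter\Zf$.

Let $S_a$ and $S_b$ be any shears fixing $z_a$ and $z_b$, respectively. A shear can be merged into the step that precedes it. Thus, omitting composition signs,
\begin{align*}
\Omega_-G\,\Omega_+,\qquad \Omega_-G\,S_a\Omega_+,\qquad \Omega_-S_bG\,\Omega_+
\end{align*}
are loops. Composing the last two on the left with the inverse of the first shows that $\mathcal G$ contains the expansions of $\Omega_+^{-1}S_a\Omega_+$ and $(G\Omega_+)^{-1}S_b(G\Omega_+)$. Define the expansions
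\begin{align}
\iota_a=\Omega_+\iota\,\Omega_+^{-1},\qquad \iota_b=G\,\iota_aG^{-1}\label{eq:iota}
\end{align}
at $z_a$ and $z_b$. Then $\iota_a$ commutes with every $S_a$, and $\iota_b$ commutes with every $S_b$, up to second order.

In coordinates centered at $z_a$, write $\iota_a(z)=-z+\Gamma_a(z)$ with $\Gamma_a$ quadratic. In these coordinates, the shears fixing $z_a$ are the invertible linear maps $I+\bar BY$, with $Y\in\R^{m\times d}$. Commutation reads
\begin{align*}
\Gamma_a\big((I+\bar BY)z\big)=(I+\bar BY)\Gamma_a(z).
\end{align*}
For small $Y$ with $Yz=0$, this gives $Y\Gamma_a(z)=0$. Hence every linear form vanishing at $z$ vanishes at $\Gamma_a(z)$, so that $\Gamma_a(z)\in\R z$ for all $z$. The same holds for the quadratic part $\Gamma_b$ of $\iota_b$.

Now expand $G(z_a+z)=z_b+Pz+G_2(z)+O(|z|^3)$. Comparing the quadratic terms of $\iota_bG=G\iota_a$ yields
\begin{align}
2G_2(z)=\Gamma_b(Pz)-P\Gamma_a(z)\in\R\,Pz .
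\end{align}
Because $G$ leaves the input unchanged, the input block of $G_2(z)$ is zero, while that of $Pz$ is the input block $u$ of $z$. Hence $G_2(z)=0$ whenever $u\ne0$, and $G_2=0$ by continuity. This contradicts the choice of $z_a$.

\emph{Step 2: obtaining $h(w)=w$.} Let $g_0(z)=z+h_0(z)+O(|z|^3)$ be a loop with $h_0(w_0)\ne0$ for some $w_0$. Choose a vector $\mu_0$ with $\mu_0^\top w_0=1$ and $\mu_0^\top h_0(w_0)\ne0$. The matrix $R=2w_0\mu_0^\top-I$ satisfies
\begin{align*}
R^2=I,\qquad Rw_0=w_0,\qquad \mu_0^\top R=\mu_0^\top .
\end{align*}
Let $\Omega$ be a loop with linear part $R$. The loop $\Omega\circ g_0$ has the same linear part, and the two quadratic parts differ by $Rh_0$. One of these loops, say $\Omega'(z)=Rz+b(z)+O(|z|^3)$, therefore has $\tau:=\mu_0^\top b(w_0)\ne0$.

The loop $g=\Omega'\circ\Omega'$ has linear part $I$ and quadratic part $h(z)=Rb(z)+b(Rz)$. Thus $h(w_0)=(R+I)b(w_0)=2\tau w_0$, and $w=w_0/(2\tau)$ satisfies $h(w)=w$.
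\end{IEEEproof}

\subsection{Contraction Towards the Steady State}

Loops act near the origin. We bring $K$ there without losing information, using the classical linearization argument of Koenigs \cite{Milnor}.

\begin{Lemma}\label{lem:zoom}
There are an analytic diffeomorphism $\psi$, from an open neighborhood of $K$ onto an open subset of $\R^d$, and admissible words $E_t$, $t=0,1,\dots$, of length at most $C(1+t)$, such that
\begin{align}
\sup_{z\in K}|E_t(z)-\delta\psi(z)|\le C\delta^2,\qquad\delta=2^{-t}.\label{eq:zoom}
\end{align}
\end{Lemma}

\begin{IEEEproof}
Let $H$ be a loop with linear part $I/2$. On a small complex ball around $0$, it is holomorphic, with $|H(z)|\le0.6|z|$ and $|H(z)-z/2|\le C|z|^2$. Its iterates satisfy
\begin{align}
|2^{t+1}H^{t+1}(z)-2^tH^t(z)|\le C2^t|H^t(z)|^2 .\label{eq:koenigs}
\end{align}
The right side is at most $C(0.72)^t|z|^2$. Hence $2^tH^t$ converges uniformly to a holomorphic map $\psi_0(z)=z+O(|z|^2)$. In particular $|H^t|\le C2^{-t}$. Substituting this into \eqref{eq:koenigs} and summing gives $|2^tH^t-\psi_0|\le C2^{-t}$.

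Choose an open real ball $U$ around $0$ so small that $\psi_0$ is a diffeomorphism on $U$, and that all predictions of all the words $H^t$ map $U$ into $\inter\Zf$. By Assumption \ref{ass}(c), finitely many applications of the law $u_k=J_0x_k$ bring $K$ into $U$, through $\inter Z$. By compactness, this remains true for the law $u_k=J_0x_k+\tau u_{k-1}$ with a small $\tau\ne0$. The latter defines an admissible word $E$, which is a diffeomorphism from a neighborhood of $K$ onto an open subset of $U$. Set $E_t=H^t\circ E$ and $\psi=\psi_0\circ E$.
\end{IEEEproof}

\subsection{Generation of the Monomials}

We track Taylor remainders as follows. For $\Lambda\ge2$, call a map $\Phi$ \emph{$\Lambda$-tame} if it is defined for $|z|\le1/\Lambda$ and there satisfies $|\Phi(z)-Rz|\le\Lambda|z|^2$, for a matrix $R$ with $\|R\|\le\Lambda$. Two rules will be used, and both also hold on complex balls.
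\begin{itemize}
\item[(T1)] A composition of two $\Lambda$-tame maps is $5\Lambda^3$-tame. This follows by substitution, using $|\Phi(z)|\le2\Lambda|z|$.
\item[(T2)] A composition of $k$ $\Lambda$-tame maps with linear part $I$ is $4k\Lambda$-tame. Indeed, for $|z|\le1/(4k\Lambda)$, induction shows that each intermediate point has norm at most $2|z|$, and that each map moves it by at most $4\Lambda|z|^2$.
\end{itemize}

\begin{IEEEproof}[Proof of Proposition \ref{prop}]
Take $g,h,w$ from Lemma \ref{lem:quad}, and $\psi,E_t$ from Lemma \ref{lem:zoom}. Fix a vector $\mu$ with $\mu^\top w=1$.

\emph{Step 1: powers from finite differences.} Define
\begin{align}
\varphi_1(z)=\mu^\top z,\qquad\varphi_{j+1}=(\varphi_j\circ g-\varphi_j)/j,
\end{align}
so that
\begin{align}
\varphi_j=\frac1{(j-1)!}\sum_{k=0}^{j-1}(-1)^{j-1-k}\binom{j-1}{k}\mu^\top g^k.\label{eq:diff}
\end{align}
By \eqref{eq:g} and induction, $\varphi_j=P_j+O(|z|^{j+1})$, where $P_j$ is a homogeneous polynomial of degree $j$ and $P_{j+1}=\nabla P_j^\top h/j$. Euler's identity and $h(w)=w$ give $P_{j+1}(w)=P_j(w)$. Hence
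\begin{align}
P_j(\tau w)=\tau^j\qquad\forall\,\tau\in\R,\ j\ge1.\label{eq:power}
\end{align}

By (T2), the iterates $g^k$, $k<D$, are holomorphic and uniformly bounded on a complex ball of radius $1/(CD)$. By \eqref{eq:diff}, $|\varphi_j|\le C$ on that ball for all $j\le D$. Cauchy's estimates then bound the homogeneous term of degree $l$ of $\varphi_j$ by $C(CD|z|)^l$. Consequently, for $\xi,\xi'$ in any fixed ball, for $j\le D$ and for $0<\delta\le1/(CD)$,
\begin{align}
\big|\delta^{-j}\varphi_j(\delta\xi')-P_j(\xi)\big|\le D^{CD}\big(\delta+|\xi'-\xi|\big).\label{eq:cauchy}
\end{align}
The constant here also depends on the radius of the fixed ball.

\emph{Step 2: the word.} Let $q_1,\dots,q_\nu$, with $\nu=(D+1)^{d-1}$, be the vectors $(1,\tau_2,\dots,\tau_d)$ with all $\tau_l\in\{0,1/D,\dots,1\}$. For $\eta\in(0,1/2)$, put $R_0=I$ and
\begin{align}
R_i=wq_i^\top+\eta_iI,\qquad|\eta_i|=\eta,\quad\eta_i\,q_i^\top w\ge0.
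\end{align}
Then $\|R_i\|\le C$. Since $|\eta_i+q_i^\top w|\ge\eta$, the Sherman--Morrison formula gives $\|R_i^{-1}\|\le C\eta^{-2}$. Let $\Omega_i$ be the loop of Lemma \ref{lem:linear} with linear part $R_iR_{i-1}^{-1}$.

Our word starts with $E_t$. For $i=1,\dots,\nu$, it continues with $\Omega_i$ followed by $D-1$ copies of $g$. The length of $g$ is a constant, so the total length satisfies
\begin{align}
N\le C(1+t)+C\nu D\le C(t+D^d).\label{eq:N}
\end{align}
Define $\Psi_1=\Omega_1$ and $\Psi_i=\Omega_i\circ g^{D-1}\circ\Psi_{i-1}$. The maps $g^k\circ\Psi_i\circ E_t$, $0\le k<D$, are predictions of the word. By \eqref{eq:diff}, each function
\begin{align}
\phi_{ij}=\delta^{-j}\varphi_j\circ\Psi_i\circ E_t,\qquad1\le j\le D,\quad\delta=2^{-t},
\end{align}
is therefore of the form $\sum_kp_k^\top\Phi_k$.

\emph{Step 3: error bounds.} Each $\Omega_i$ consists of $2d$ steps that fix the origin and have gains at most $\eta^{-C}$. By (T1), it is $\eta^{-C}$-tame, and so are its predictions. By (T2), the maps $g^k$, $k<D$, are $CD$-tame. Hence, by (T1), the maps
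\begin{align*}
T_1=R_1^{-1}\circ\Omega_1,\qquad T_i=R_i^{-1}\circ\Omega_i\circ g^{D-1}\circ R_{i-1}\quad(i\ge2)
\end{align*}
are $(D/\eta)^C$-tame. They have linear part $I$, and $\Psi_i=R_i\circ T_i\circ\dots\circ T_1$. Since $\nu\le D^C$, rule (T2) gives
\begin{align}
|\Psi_i(z)-R_iz|\le\Lambda|z|^2\quad\text{for }|z|\le1/\Lambda,\label{eq:Psi}
\end{align}
with $\Lambda=(D/\eta)^C$.

The predictions of the loop $g$ map a fixed ball into $\inter\Zf$. After increasing the exponent in $\Lambda$, the preceding bounds thus show that the part of the word following $E_t$ keeps the ball $|z|\le1/\Lambda$ inside $\inter\Zf$ at all steps.

Choose $t$ so that $\delta\le\eta/(C\Lambda)$, with $C$ large. By \eqref{eq:zoom}, $E_t(K)$ lies in that ball, so the word is admissible. For $z\in K$, \eqref{eq:zoom} and \eqref{eq:Psi} give
\begin{align*}
\delta^{-1}\Psi_i(E_t(z))=R_i\psi(z)+O(\Lambda\delta)=\big(q_i^\top\psi(z)\big)w+O(\eta).
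\end{align*}
These points lie in a ball independent of $D$ and $\eta$. By \eqref{eq:power} and \eqref{eq:cauchy},
\begin{align}
\big\|\phi_{ij}-(q_i^\top\psi)^j\big\|_K\le D^{CD}\eta.\label{eq:ridge}
\end{align}

\emph{Step 4: monomials from powers of linear forms.} Let $|\alpha|=j\le D$. The expression $(\xi_1+\tau_2\xi_2+\dots+\tau_d\xi_d)^j$ is a polynomial of degree at most $D$ in each $\tau_l$. Its coefficient of $\tau_2^{\alpha_2}\cdots\tau_d^{\alpha_d}$ is a positive integer multiple of $\xi^\alpha$. Tensor Lagrange interpolation on our grid recovers this coefficient. Each univariate Lagrange polynomial is a product of $D$ linear factors, and its coefficients are bounded by $(2D)^D$. Hence
\begin{align*}
\xi^\alpha=\sum_{i=1}^\nu\omega_{\alpha i}(q_i^\top\xi)^j,\qquad|\omega_{\alpha i}|\le(2D)^{dD}.
\end{align*}
With \eqref{eq:ridge}, we obtain
\begin{align*}
\Big\|\psi^\alpha-\sum_i\omega_{\alpha i}\phi_{ij}\Big\|_K\le D^{C_1D}\eta
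\end{align*}
for a constant $C_1\ge1$ independent of $D$, $\eta$ and $t$.

Take $\eta=\eps D^{-C_1D}$. The requirement $\delta\le\eta/(C\Lambda)$ can then be met with $t\le C(D\log D+\log(1/\eps))$. Since $d\ge2$, \eqref{eq:N} gives \eqref{eq:length}.
\end{IEEEproof}

\section{Required Prediction Horizon}\label{sec:horizon}

For an integer $r\ge1$, let $\mathcal B_r$ be the unit ball of $W^{r,\infty}(\R^d)$, i.e., the functions whose weak derivatives of orders $0,\dots,r$ are bounded by one. We give $\mathcal B_r$ the topology of uniform convergence. The case $r=1$ is that of Lipschitz functions.

\begin{theorem}\label{thm:rate}
Let Assumption \ref{ass} hold, let $f$ be non-affine, and let $\eps\in(0,1/2)$. The constant $C$ below depends only on $f,K,Z,\Zf$ and $r$.
\begin{itemize}
\item[(i)] There are a horizon $N\le C\eps^{-d/r}$, fixed weights, and continuous maps $Q\mapsto c$ and $Q\mapsto\bar y_k$, the latter affine, such that $\|Q_\theta-Q\|_K\le\eps$ for all $Q\in\mathcal B_r$.
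\item[(ii)] Suppose that $K$ has an interior point. If, for a horizon $N$, some continuous map $Q\mapsto\theta$ achieves $\|Q_\theta-Q\|_K\le\eps$ on $\mathcal B_r$, then $N\ge C^{-1}\eps^{-d/r}$. This holds even if the weights depend on $Q$. If the stages $1,\dots,N-1$ share one weight and one reference, no such map exists for $\eps<C^{-1}$.
\item[(iii)] If $Q$ is real analytic on a neighborhood of $K$, then $\|Q_\theta-Q\|_K\le\eps$ can be achieved with $N\le C_Q\log^d(1/\eps)$, where $C_Q$ does not depend on $\eps$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
We use two standard facts about a fixed cube. First, a polynomial of degree $D\ge1$ that is bounded by one on the cube has monomial coefficients of total absolute value at most $C^D$. This follows by expanding it in Chebyshev polynomials. Second, there are linear operators $\mathcal J_D$ from the continuous functions on the cube to the polynomials of degree at most $D$, with uniformly bounded norms, such that
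\begin{align*}
\sup|F-\mathcal J_DF|\le CD^{-r}\|F\|_{W^{r,\infty}}.
\end{align*}
This is Jackson's theorem, realized by de la Vall\'ee Poussin means of the Chebyshev expansion; see, e.g., \cite{Mhaskar}.

(i) Let $\chi$ be a smooth function equal to one on $\psi(K)$, with compact support in the range of $\psi$. The function $F=\chi\cdot(Q\circ\psi^{-1})$, extended by zero, depends linearly on $Q$. It satisfies $\|F\|_{W^{r,\infty}}\le C$ for $Q\in\mathcal B_r$. Apply $\mathcal J_D$ on a cube containing $\psi(K)$, with $D$ of order $\eps^{-1/r}$. This gives \eqref{eq:poly} on $\mathcal B_r$, with $\sum_\alpha|\vartheta_\alpha(Q)|\le C^D$.

We conclude as in the proof of Theorem \ref{thm:main}, using Proposition \ref{prop} with accuracy $\eps/(3C^D)$. The horizon is at most $C(D^d+D+\log(1/\eps))\le C\eps^{-d/r}$.

(ii) We follow \cite{DHM}. Let $P$ be the number of scalar entries of $\theta$. Inside a cube contained in $K$, place $P+1$ disjoint translates $\chi_0,\dots,\chi_P$ of a rescaled smooth bump, with width of order $P^{-1/d}$ and height $C^{-1}P^{-r/d}$. For $C$ large enough, $Q^\sigma=\sum_i\sigma_i\chi_i$ belongs to $\mathcal B_r$ whenever $\max_i|\sigma_i|=1$.

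These vectors $\sigma$ form a $P$-sphere. By the Borsuk--Ulam theorem, the tuning rule assigns the same $\theta$ to some pair $Q^\sigma$, $-Q^\sigma$. Both are within $\eps$ of $Q_\theta$, so
\begin{align*}
\eps\ge\|Q^\sigma\|_K=C^{-1}P^{-r/d}.
\end{align*}
The first claim follows from $P\le CN$. The second follows because $P\le C$ when the stages share their parameters.

(iii) Choose a finite union $Y$ of closed cubes that contains $\psi(K)$, such that $Q\circ\psi^{-1}$ is analytic near $Y$. By the Bernstein--Walsh--Siciak theorem \cite{Siciak}, a function analytic near such a set can be approximated on it by polynomials of degree $D$ with error at most $C_Q\rho^D$, for some $\rho<1$. These polynomials are uniformly bounded on one of the cubes, so their coefficients have total absolute value at most $C_Q^D$. Take $D$ of order $\log(1/\eps)$ and conclude as in (i).
\end{IEEEproof}

The bound in (ii) uses only the number of parameters, so it applies equally to neural networks. Up to a constant factor, scheme \eqref{eq:mpc} therefore needs no more parameters on $\mathcal B_r$ than any other continuously tuned approximator. We do not know whether discontinuous tuning rules allow shorter horizons.

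The relevant smoothness is that of $Q_\star$, not that of $V_\star$ or $\pi_\star$. Suppose that the stage cost and the transition density have bounded derivatives up to order $r$ with respect to $(s,a)$, near $K$. The Bellman equation then gives the same regularity to $Q_\star$, even if $\pi_\star$ is discontinuous.

\section{Reinforcement Learning and Economic NMPC}\label{sec:RL}

Theorem \ref{thm:main} separates design from learning. Let $\chi_1,\dots,\chi_P$ be continuous features, and take $\mathcal F=\{\sum_i\vartheta_i\chi_i:|\vartheta|\le1\}$. The horizon and the weights are obtained from the model and the features alone. The references are affine in $\vartheta$, and $Q_\theta$ stays within $\eps$ of $\sum_i\vartheta_i\chi_i$. The scheme can thus emulate any linear RL architecture with bounded coefficients. Whether a given RL algorithm finds good coefficients is a separate question.

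In Economic NMPC, it is natural to keep the true stage cost in the objective and to learn only a correction. A quadratic correction is enough.

\begin{Corollary}
Theorem \ref{thm:main}(i) remains valid if $\sum_{k=0}^N\gamma^kL(z_k)$ is added to the cost \eqref{eq:cost}, where $L$ is continuous on $Z$ and $0<\gamma<1$.
\end{Corollary}

\begin{IEEEproof}
Let $\Phi_k^\infty$ be the predictions of the infinite word formed by $E$ and repeated copies of $H$, from the proof of Lemma \ref{lem:zoom}. The function $b=\sum_{k\ge0}\gamma^kL\circ\Phi_k^\infty$ is continuous on $K$. The word of Proposition \ref{prop} shares at least its first $t$ steps with this infinite word, and its construction allows $t$ to be arbitrarily large. Along that word, the added cost differs from $b$ by at most $2\gamma^t\max_Z|L|/(1-\gamma)$.

In the proof of Lemma \ref{lem:pin}, the added cost is bounded, so the minimizers still satisfy $|e|^2=O(1/\beta)$. By uniform continuity, the added cost at a minimizer converges uniformly to its value at $e=0$ as $\beta\to\infty$. It therefore suffices to apply the construction to the compact family $\mathcal F-b$, with $t$ and then $\beta$ large enough.
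\end{IEEEproof}

\section{Analytical Case Study: A Bilinear Model}\label{sec:case}

The following example shows that an accurate model can be less expressive than an inaccurate one. Let $K=Z=[-4,4]\times[-1,1]$, and let $\Zf\subset Z$ be a compact convex neighborhood of the origin. The real system and its stage cost are
\begin{align}
s_+=s/2+a+\zeta,\qquad L(s,a)=(a-\sin s)^2,
\end{align}
where $\zeta$ is uniform on $[-1,1]$. The state remains in $[-4,4]$. For any $\gamma<1$, we have $\pi_\star(s)=\sin s$, $V_\star=0$ and $Q_\star=L$.

Consider the models
\begin{align}
f(x,u)=x/2+u+\kappa xu,\qquad|\kappa|<1/4.
\end{align}
On $O=\R\times(-2,2)$, we have $\partial f/\partial x=1/2+\kappa u>0$. The linearization is $(A,B)=(1/2,1)$, and $|f|\le3+4|\kappa|<4$ on $K$. Hence Assumption \ref{ass} holds with $J_0=0$.

For $\kappa=0$, the model predicts the mean of the real transition exactly. Every $Q_\theta$ is then convex. For $a=1$ and $s=-\pi,-\pi/2,0$, the function $Q_\star$ takes the values $1,4,1$. Consequently,
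\begin{align*}
\|Q_\theta-Q_\star\|_K\ge3/2
\end{align*}
for every horizon and every tuning.

For each $\kappa\neq0$, the model is wrong. Yet Theorem \ref{thm:rate}(iii) gives $\|Q_\theta-Q_\star\|_K\le\eps$ with a horizon $O(\log^2(1/\eps))$, where the constant depends on $\kappa$. The policy then satisfies $|\pi_\theta(s)-\sin s|\le\sqrt{2\eps}$.

\section{Conclusions}

We have shown that NMPC does not need a general function approximator inside its cost in order to represent action-value functions. For any analytic, invertible, non-affine model that meets the controllability and steering conditions of Assumption \ref{ass}, stage-dependent quadratic costs on states, inputs and input increments suffice. The weights can be designed from the model and the class of targets, and the references and offset then carry all the information about the real system. For targets of given finite smoothness on a set with an interior point, the horizon has the smallest order possible under continuous tuning.

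It remains to determine how the attainable accuracy depends on a bound on the weights and references, and whether nominal stability can be imposed without losing the approximation rate.

\end{document}
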